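\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ob}{\mathrm{ob}}

\begin{document}

\title{Intermittent Private Information Retrieval with Many Colluding Servers: A Separation Theorem for One Private Request}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user makes a sequence of correlated requests to $N$ replicated servers and must hide the first request perfectly from any $T$ of them. The known approach replaces each request by a random set and runs a standard private information retrieval scheme on that set. We prove that this separation is asymptotically optimal among all zero-error schemes when $N\to\infty$ and $T/N$ stays bounded away from $0$ and $1$. For two requests, the optimal download overhead is then given by an explicit linear program up to a factor $1+o(1)$, uniformly in the number of messages and in the correlation. Over $o(N^{1/11})$ requests, every scheme is matched at every time, within $o(1)$, by a causal separated scheme. The same holds for the total overhead of a fixed ergodic Markov chain over an infinite horizon. We also give a non-asymptotic converse. For all $2\le T\le N/2$ and every Markov chain, the optimal overhead at time $t$ is $\frac TN(1-\theta)$ up to absolute constants, where $\theta$ is the Doeblin coefficient of the $t$-step transition matrix. This law fails for $T=1$.
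\end{abstract}

\section{Introduction}

A user of a location-based service may want to conceal one location, such as a home address, without objecting to the disclosure of the places visited afterwards. Consecutive locations are correlated, so the later queries still need some protection. This paper asks how much download that protection requires.

Private information retrieval (PIR) \cite{chor} is the natural framework. Sun and Jafar \cite{sj,sjT} showed that hiding which of $K$ messages is retrieved from $N$ replicated servers, any $T$ of which may collude, costs $1+T/N+\dots+(T/N)^{K-1}$ downloaded bits per desired bit.

Ye and El Rouayheb \cite{ye} introduced intermittent PIR, where only some requests are private. Their scheme, designed for $T=1$, concatenates two stages. The current request is first enlarged to a random set that is independent of the private request, and a PIR scheme is then run on that set. They optimize the set by a linear program and give no converse.

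With a single server, which is the ON-OFF privacy problem \cite{onoff1,onoff2}, the two-stage form loses nothing, because the messages decodable from the answer already form a suitable set. With several servers there is no evident reason for it to be optimal. A code need not commit to any set, different servers can be shown different candidates, and the load can be arbitrarily uneven. The Sun--Jafar converse does not apply either. It exchanges the desired index within a coalition's view, and here the view may depend on that index.

We prove that collusion forces the two-stage form. Throughout, the first request is private and the later ones are not. The \emph{overhead} is the download in excess of one message. Our converses hold for all zero-error schemes, with no assumption of linearity, symmetry or equal answer lengths.
\begin{itemize}
\item For two requests, let $N\to\infty$ with $T/N$ bounded away from $0$ and $1$. Then the linear program of \cite{ye}, with $1/N$ replaced by $T/N$, gives the optimal overhead up to a factor $1+o(1)$. The convergence is uniform over all $K$ and all transition matrices (Theorem~\ref{thm:two}).
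\item In the same regime, any scheme for $n$ further requests can be replaced by a causal concatenated scheme that costs at most $O(nN^{-1/11})$ more at each time (Theorem~\ref{thm:sim}). For a fixed ergodic Markov chain, concatenation also attains the optimal total overhead over an infinite horizon, up to $o(1)$ (Theorem~\ref{thm:markov}).
\item For all $2\le T\le N/2$ and every Markov chain, one explicit concatenated scheme is within a factor $32$ of the optimal overhead at all times simultaneously (Theorem~\ref{thm:markov}). An example shows that no constant factor is possible for $T=1$.
\end{itemize}

The main step is to extract an obfuscation set from an arbitrary code. The view of a random coalition is not enough for this, since it may miss the few servers that carry the message. We use a stronger consequence of perfect privacy: every polynomial of degree $T$ in the queries has a mean that does not depend on the private request. Such polynomials can locate the heavily loaded servers and certify that a proposed set contains the request.

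The link between $T$-wise indistinguishability and polynomial approximation was developed in \cite{bivw}. That degree $O(\sqrt N)$ suffices to search among $N$ items is familiar from approximate degree and quantum query complexity \cite{ns,bbcmw}. Reweighting by nonnegative polynomials is standard in rounding sum-of-squares relaxations \cite{bks}. Our cost estimate adapts the Sun--Jafar recursion.

Among related problems, latent-variable PIR \cite{lv} hides an attribute correlated with the request from one server, and that paper lists lower bounds and multiple servers as open. Running the colluding Sun--Jafar scheme on a random subset was proposed for weak PIR in \cite{anand1}, and \cite{anand2} proves optimality results within that class of schemes. The stopping rule in our explicit scheme is due to \cite{geno,sst}, where it is shown to be optimal among erasure mechanisms. We know of no published converse for intermittent PIR with several servers.

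\emph{Organization:} Section~\ref{sec:model} gives the model. Section~\ref{sec:two} treats two requests and develops the tools, and Section~\ref{sec:general} treats a sequence of requests. Section~\ref{sec:loc} evaluates the results for two mobility models, and Section~\ref{sec:conc} concludes.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $u^+=\max\{u,0\}$ and $A_v=(A_i)_{i\in v}$. Probability and expectation given $X^{(0)}=s$ are denoted by $\Pb_s$ and $\E_s$. The parameter $\eta\in(0,1/2]$ is arbitrary. The constants $c_\eta$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\eta$.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{ye} and add collusion. At each time $t=0,1,\dots$, all $N$ servers store the same $K\ge2$ fresh messages $W_1,\dots,W_K$. These are uniform on $\{0,1\}^L$ and independent of each other, of earlier messages and of the requests. The user requests $W_{X^{(t)}}$. Only $X^{(0)}$ is private, and it takes every value in $[K]$ with positive probability.

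At time $t$ the user sends a query $Q_i^{(t)}$, from a finite alphabet, to server $i$. Queries are \emph{causal}: they are functions of $X^{(0)},\dots,X^{(t)}$ and of a private random key that is independent of the requests and messages. The answer $A_i^{(t)}$ is an arbitrary function of the query and the current messages, and its length is determined by the query. The user must recover $W_{X^{(t)}}$ with zero error.

For $1\le T<N$, a scheme is \emph{$T$-private} if
\begin{equation}\label{eq:priv}
I\bigl(X^{(0)};Q_v^{(0)},\dots,Q_v^{(t)}\bigr)=0\qquad\text{for all $t$ and all $v\subseteq[N]$ with $|v|\le T$.}
\end{equation}
By the chain rule, for $T=1$ this is the requirement of \cite{ye} for our privacy pattern. The cost $\alpha^{(t)}$ is the expected total answer length at time $t$, divided by $L$, and the overhead is $\alpha^{(t)}-1$. The designer may choose $L$.

Put
\[
\rho=\frac TN,\qquad R=\frac1{1-\rho},\qquad C_\rho(k)=\sum_{j=0}^{k-1}\rho^j\le R .
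\]
Comparing geometric series term by term gives
\begin{equation}\label{eq:lip}
C_\rho(k)-C_\beta(k)\le R^2(\rho-\beta)\qquad\text{for }0<\beta\le\rho .
\end{equation}
By \cite{sjT}, for a suitable $L$, one of $k$ messages can be retrieved with zero error at cost $C_\rho(k)$, with the queries to any $T$ servers independent of the desired index, and this cost is optimal. This settles time $0$, so we consider only $t\ge1$.

An \emph{obfuscation process} is a causally generated sequence of sets $U^{(t)}\subseteq[K]$ such that $X^{(t)}\in U^{(t)}$ and the whole sequence is independent of $X^{(0)}$. The corresponding \emph{concatenated scheme} runs the scheme of \cite{sjT} on $U^{(t)}$ with fresh randomness at each time. The view of a coalition is a randomized function of the sets, so \eqref{eq:priv} holds. The cost at time $t$ is $\E\,C_\rho(|U^{(t)}|)$.

\section{Canonical Case: Two Requests}\label{sec:two}

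Write $X=X^{(1)}$ and $P(s,x)=\Pb_s\{X=x\}$. Let $\alpha^*$ be the infimum of $\alpha^{(1)}$ over all $T$-private schemes. The best concatenated scheme has cost
\begin{equation}\label{eq:lp}
\alpha_\ob=\min\bigl\{\E\,C_\rho(|U|):\ X\in U,\ U\text{ is independent of }X^{(0)}\bigr\}.
\end{equation}
This is the linear program of \cite{ye} with $\rho$ in place of $1/N$. Let
\[
\theta(P)=\sum_{x}\min_sP(s,x)
\]
be the Doeblin coefficient of $P$.

Every feasible $U$ has $\Pb\{U=\{x\}\}\le P(s,x)$ for all $s$, and hence $\Pb\{|U|=1\}\le\theta(P)$. Equality is attained by choosing, given $(s,x)$, the set $\{x\}$ with probability $\min_{s'}P(s',x)/P(s,x)$ and $[K]$ otherwise. Therefore
\begin{equation}\label{eq:ob}
\rho\,(1-\theta(P))\le\alpha_\ob-1\le\frac{\rho}{1-\rho}\,(1-\theta(P)).
\end{equation}
Clearly $\alpha^*\le\alpha_\ob$. Our first theorem gives the converse.

\begin{theorem}\label{thm:two}
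Let $2\le T<N$. For every $K$ and every transition matrix $P$,
\begin{equation}\label{eq:const}
\alpha^*-1\ge\frac{\rho}{16}\,(1-\theta(P)).
\end{equation}
If moreover $\eta\le\rho\le1-\eta$, then
\begin{equation}\label{eq:ratio}
\alpha^*-1\le\alpha_\ob-1\le\bigl(1+c_\eta N^{-1/66}\bigr)(\alpha^*-1).
\end{equation}
\end{theorem}

\subsubsection*{Example (three messages)}
Let $K=3$, and let $\lambda_j$ be the sum over the columns of $P$ of the $j$-th smallest entry, so that $\lambda_1+\lambda_2+\lambda_3=3$. By \cite[Theorem~1]{ye}, some feasible $U$ has $\Pb\{|U|\le j\}\ge\min\{1,\lambda_j\}$ for each $j$. Conversely, every feasible $U$ has $\Pb\{|U|\ge2\}\ge1-\lambda_1$. It also has $\E|U|\ge\lambda_3$, because $\Pb\{x\in U\}\ge\max_sP(s,x)$. Since
\[
\E\,C_\rho(|U|)=1+(\rho-\rho^2)\Pb\{|U|\ge2\}+\rho^2(\E|U|-1),
\]
we get $\alpha_\ob=1+\rho(1-\lambda_1)+\rho^2(1-\lambda_2)^+$. By \eqref{eq:ratio}, this closed form is the limit of $\alpha^*$ as $N\to\infty$ with $\rho$ fixed.

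\subsubsection*{Example (collusion is needed)}
Let $P(s,x)=1/(K-1)$ for $x\ne s$, so that $\theta(P)=0$. For $T=1$ one can use dummy requests, as in \cite{tdg}. Choose two distinct servers at random. Ask the first for $W_X$ and, with probability $1/(K-1)$, ask the second for $W_{X^{(0)}}$. Whatever the value of $X^{(0)}$, each server is asked for each message with probability $1/(N(K-1))$. The overhead is $1/(K-1)$, whereas $\alpha_\ob-1\ge1/N$. Thus \eqref{eq:const} fails for $T=1$ and large $K$, and concatenation then loses an unbounded factor.

\subsection{Low-Degree Functions of the Queries}

A function of the queries has \emph{degree at most $d$} if, on the query tuples that occur, it is a finite sum of functions that each depend on the queries of at most $d$ servers. A term may involve all queries sent to those servers over time. Degrees add under multiplication.

\begin{proposition}\label{prop:deg}
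In a $T$-private scheme, draw a finite-valued variable $O$ from the queries $Q$, with probabilities $\kappa(o|Q)$ of degree at most $d\le T$. Then $O$ is independent of $X^{(0)}$. If $\phi$ has degree at most $T-d$, then $\E_s[\phi(Q)\mid O=o]$ does not depend on $s$.
\end{proposition}

Indeed, by \eqref{eq:priv} and linearity, neither $\E_s[\kappa(o|Q)]$ nor $\E_s[\kappa(o|Q)\phi(Q)]$ depends on $s$. The individual terms of $\kappa$ may be negative, so $O$ need not be anything that a coalition could sample.

The next proposition repairs sets that occasionally miss the request. We state it for $n$ steps and prove it in Appendix~\ref{app:repair}.

\begin{proposition}\label{prop:repair}
Let $\mathbf O=(O^{(0)},\dots,O^{(n)})$ be finite-valued, causally generated and independent of $X^{(0)}$. Let $V^{(t)}\subseteq[K]$ be a function of $O^{(0)},\dots,O^{(t)}$. Suppose that
\[
\Pb_s\{X^{(t)}\notin V^{(t)}\mid\mathbf O\}\le\varepsilon_t(\mathbf O)\qquad\text{for all $s$ and all $t\in[n]$.}
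\]
Then there is an obfuscation process that equals $(V^{(1)},\dots,V^{(n)})$ except with probability at most $n\sum_t\E\,\varepsilon_t(\mathbf O)$.
\end{proposition}

From now on, entropies of answers are computed with the query tuple $q$ held fixed, in units of $L$ bits. They are therefore functions of $q$. Put $\ell_i=H(A_i)$, which depends only on $q_i$, and $D=\sum_i\ell_i$. A retrieval of cost $\alpha$ has $\E D\le\alpha$. If $q$ occurs together with the request $x$, then $W_x$ is a function of $A_{[N]}$, so
\begin{equation}\label{eq:basic}
0\le H(A_v|W_x)\le H(A_{[N]})-1\le D-1\qquad\text{for all }v\subseteq[N].
\end{equation}
Independence of the messages gives, for $J,J'\subseteq[K]$,
\begin{equation}\label{eq:super}
\sum_{y\in J'}I(A_v;W_y|W_J)\le I(A_v;W_{J'}|W_J)\le H(A_v).
\end{equation}

We also need the Fej\'er polynomial. For $u=2N\sin^2\vartheta\in[0,2N]$, let
\[
F_m(u)=\Bigl(\frac{\sin m\vartheta}{m\sin\vartheta}\Bigr)^2=\frac1{m^2}\sum_{j,l=0}^{m-1}\cos\bigl(2(j-l)\vartheta\bigr).
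\]
Since $\cos2\vartheta=1-u/N$, this is a polynomial in $u$ of degree $m-1$, and $F_m(0)=1$. The two expressions and the inequality $|\sin j\vartheta|\le|j\sin\vartheta|$ give
\begin{equation}\label{eq:fejer}
0\le F_m(u)\le1,\qquad uF_m(u)\le\frac{2N}{m^2},\qquad 1-F_m(u)\le\frac{m^2u}{N}.
\end{equation}

\subsection{A Converse for Every $T\ge2$}

Define the truncated overhead
\[
\zeta=\sum_i\min\{\ell_i,2\}-1 .
\]
It has degree one and satisfies $0\le\zeta\le\min\{D-1,2N\}$. When $\zeta$ is small, the request can be read from low-degree functions.

\begin{lemma}\label{lem:expose}
Let $b\in[N]$ and $M=\lceil N/b\rceil$. There are functions $a_1,\dots,a_K\ge0$ of degree at most $b$ such that, whenever $q$ occurs with the request $x$,
\begin{equation}\label{eq:expose}
\sum_ya_y\le\min\{M,1+\zeta\},\qquad\sum_{y\ne x}a_y\le\zeta,\qquad a_x\ge1-M\zeta .
\end{equation}
\end{lemma}

\begin{proof}
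Partition the servers into $M$ groups $G$ of size at most $b$. Put $\ell_G=H(A_G)$ and
\[
a_y=\sum_G\frac{I(A_G;W_y)}{\max\{1,\ell_G\}} .
\]
By \eqref{eq:super},
\[
\sum_ya_y\le\sum_G\min\{1,\ell_G\}\le\sum_i\min\{1,\ell_i\},
\]
which gives the first bound. If some $\ell_i>2$, then $\zeta\ge\sum_i\min\{1,\ell_i\}\ge1$, and the other two bounds follow at once.

Otherwise $\zeta=D-1$. Let $J=[K]\setminus\{x\}$. Decodability gives $\sum_GH(A_G|W_J)\ge1$, so
\[
\sum_{y\ne x}a_y\le\sum_GI(A_G;W_J)\le\sum_G\ell_G-1\le\zeta .
\]
By \eqref{eq:basic}, $I(A_G;W_x)\ge\ell_G-\zeta$. Since $\sum_G\ell_G\ge1$, we get $a_x\ge\sum_G(\min\{1,\ell_G\}-\zeta)\ge1-M\zeta$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:const}]
Take $b=\lfloor T/2\rfloor\ge T/3$, so that $M\le4/\rho$. The function
\[
\psi_y=a_y(a_y-2\zeta)
\]
has degree at most $2b\le T$. By \eqref{eq:expose}, $\psi_y\le0$ when $X\ne y$. If $\psi_y$ is positive, it is at most $(1+\zeta)(1-\zeta)\le1$. Hence $\psi_y\le\ind\{X=y\}$, and $\E\psi_y=\E_s\psi_y\le P(s,y)$ for every $s$. On the other hand,
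\[
\sum_y\psi_y\ge a_X^2-2M\zeta\ge2a_X-1-2M\zeta\ge1-4M\zeta .
\]
Therefore $\theta(P)\ge1-4M\,\E\zeta\ge1-\frac{16}\rho(\alpha^{(1)}-1)$.
\end{proof}

\subsection{Extracting an Obfuscation Set}

The following lemma is the core of the paper. It turns any retrieval into a set of nearly the same PIR cost, together with a low-degree certificate that the set contains the request. The lemma itself does not use privacy. A function has \emph{degree at most $d$ outside $B$} if it is a sum of terms that each depend on the servers in $B$ and on at most $d$ others.

\begin{lemma}\label{lem:extract}
There is $\delta_0=\delta_0(\eta)>0$ with the following property. Let $\eta\le\rho\le1-\eta$ and $N^{-1/11}\le\delta\le\delta_0$. Independently of everything else, put each server into a set $B$ with probability $\beta=\rho-2\delta$, and replace $B$ by $\emptyset$ if $|B|>T-\delta N$.

For every retrieval $(X,Q)$ of cost $\alpha$, there are a finite-valued variable $O$ drawn with probabilities $\kappa(o|B,Q)$, a set $V=V(B,O)\subseteq[K]$, and functions $\phi_{B,o}(q)$ such that:
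\begin{enumerate}
\item for fixed $B$ and $o$, $\kappa$ has degree at most $N^{10/11}/2$ outside $B$, and $\phi_{B,o}$ has degree at most $\delta N/2$;
\item $\E\,C_\rho(|V|)\le\alpha+O(\delta)$;
\item $\phi_{B,O}(Q)\ge\ind\{X\notin V\}$ and $\E\,\phi_{B,O}(Q)=O(N^{-2/11}/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\alpha\ge R$, take $O$ constant, $V=[K]$ and $\phi=0$. Assume then that $\E D\le\alpha<R$. A small $\delta_0$ ensures that $\beta\ge\eta/2$, that $\delta\le1/4$, and that $N\ge\delta_0^{-11}$ is large.

\emph{Step 1: finding the heavily loaded servers.}
Let $z_i=\min\{\ell_i,1\}$ and $z=\sum_iz_i\in[1,N]$. Put
\[
m=\lceil2\sqrt N\rceil,\qquad k=\lfloor N^{10/11}/(2m)\rfloor=\Theta(N^{9/22}).
\]
Make $k$ independent draws, independently of $B$. Each draw returns nothing with probability $F_m(z)$, and returns server $i$ with probability
\[
z_i\,\frac{1-F_m(z)}{z}\ \ge\ \frac{z_i}{2z},
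\]
where the inequality follows from \eqref{eq:fejer}. Since $F_m(0)=1$, the quotient $(1-F_m(z))/z$ is a polynomial. All these probabilities thus have degree at most $m-1$.

Let $B'$ be the set of servers drawn, and put
\[
v=B\cup B',\qquad O=(B',Q_v).
\]
Recording $Q_{B'}$ adds at most $k$ to the degree, so $\kappa$ has degree at most $km\le N^{10/11}/2$ outside $B$. The remaining load is spread thinly, in the sense that $\nu=\sum_{i\notin B'}z_i^2$ satisfies
\begin{equation}\label{eq:nu}
\E[\nu\mid Q]\le\sum_iz_i^2\exp\Bigl(-\frac{kz_i}{2z}\Bigr)\le\frac{z^2}{k}.
\end{equation}
Here we used $u\exp(-u)\le1/2$.

\emph{Step 2: choosing the set.}
Let $r=\lceil\eta^{-1}\ln N\rceil$ and $J_0=\emptyset$. Given $J_j$, define
\[
f_j=H(A_v|W_{J_j}),\qquad g_j=\max_yI(A_v;W_y|W_{J_j}).
\]
If $g_j\ge\delta$, obtain $J_{j+1}$ by adding the smallest maximizer to $J_j$. Otherwise let $J_{j+1}=J_j$. In both cases
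\begin{equation}\label{eq:greedy}
g_j\le f_j-f_{j+1}+\delta .
\end{equation}
Put
\[
\sigma_j=f_j/\beta-f_{j+1}\ge0 .
\]
Let $j^*$ be the least $j\in[r]$ with $\sigma_j\le1-2\delta$, and let $V=J_{j^*}$. If there is no such $j$, let $V=[K]$ and $\phi=0$. All these quantities are determined by $(B,O)$.

If $|V|>j$ for some $j\in[r]$, then $\sigma_j>1-2\delta$, because $|J_l|\le l$ for every $l$. The sum $\sum_{j=1}^r\beta^j\sigma_j$ telescopes and is at most $f_1$. Hence
\[
C_\beta(|V|)=\sum_{j\ge0}\beta^j\ind\{|V|>j\}\le1+\frac{f_1}{1-2\delta}+\frac{\beta^{r+1}}{1-\beta}.
\]
The last term is $O(1/N)$. By \eqref{eq:greedy} and \eqref{eq:basic},
\[
f_1\le f_0-g_0+\delta\le H(A_v|W_x)+\delta\le D-1+\delta,
\]
where $x$ is the request. Taking expectations and using \eqref{eq:lip} proves claim 2.

\emph{Step 3: the certificate.}
For $J\subseteq[K]$, let
\[
h_J=\sum_{i\notin v}\min\{1,H(A_i|A_v,W_J)\}\in[0,N].
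\]
Suppose that $j^*$ exists. For fixed $(B,O)$, the function $h_V$ has degree one. Put
\[
\bar h=\frac{1-\beta}{\beta}f_{j^*}=\sigma_{j^*}-(f_{j^*}-f_{j^*+1})\le1-2\delta .
\]
If the request $x$ is not in $V$, then
\[
1=I(A_{[N]};W_x|W_V)\le g_{j^*}+\sum_{i\notin v}H(A_i|A_v,W_V).
\]
This remains true when each summand is capped at $1$. With \eqref{eq:greedy}, we obtain
\begin{equation}\label{eq:fail}
X\notin V\quad\Longrightarrow\quad h_V\ge1-g_{j^*}\ge1-\sigma_{j^*}+\bar h-\delta\ge\bar h+\delta .
\end{equation}

Let $\chi(u)=\min\{1,(u-\bar h)^+/\delta\}$, which is constant for $u\ge1$. Under the substitution $u=N(1-\cos\vartheta)/2$ we have $|du/d\vartheta|=\sqrt{u(N-u)}$. So $\chi$ becomes an even $2\pi$-periodic function of $\vartheta$ with Lipschitz constant at most $\sqrt N/\delta$.

Jackson's theorem \cite{rivlin} states that an even $2\pi$-periodic function with Lipschitz constant $\lambda$ is uniformly within $6\lambda/d$ of a cosine polynomial of degree $d$. Taking $d=\lfloor\delta N/2\rfloor$, we obtain a polynomial $\tilde\chi(u)$ of degree at most $d$ with
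\[
|\tilde\chi-\chi|\le\gamma=O(\delta^{-2}N^{-1/2})\qquad\text{on }[0,N].
\]
Define $\phi=\tilde\chi(h_V)+\gamma$. This completes claim 1, and \eqref{eq:fail} gives
\begin{equation}\label{eq:phi}
\ind\{X\notin V\}\le\chi(h_V)\le\phi\le\chi(h_V)+2\gamma .
\end{equation}

\emph{Step 4: the certificate has small mean.}
By Hoeffding's inequality, $B$ is replaced with probability at most $\exp(-2\delta^2N)=O(1/N)$. Also $\Pb\{D>N\}\le R/N$. Since $\chi\le1$, at a cost of $O(1/N)$ we may ignore the replacement and consider only tuples $q$ with $D\le N$.

Fix such a $q$ and fix $B'$. The indicators $\xi_i=\ind\{i\in B\}$ are then independent with mean $\beta$. For a fixed $J$ and $i\notin B'$, let
\[
Z_i=\min\bigl\{1,H(A_i\mid A_{B'\cup(B\cap[i-1])},W_J)\bigr\}.
\]
It lies in $[0,z_i]$ and depends only on $\xi_1,\dots,\xi_{i-1}$. The chain rule and the fact that conditioning reduces entropy give
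\[
H(A_v|W_J)\ge\sum_{i\notin B'}\xi_iZ_i,\qquad h_J\le\sum_{i\notin B'}(1-\xi_i)Z_i .
\]
Consequently
\begin{equation}\label{eq:mart}
\beta h_J-(1-\beta)H(A_v|W_J)\le\sum_{i\notin B'}(\beta-\xi_i)Z_i=:\Xi_J .
\end{equation}
The right side is a sum of martingale differences. Hoeffding's lemma gives $\E\exp(\lambda\Xi_J)\le\exp(\lambda^2\nu/8)$ for all real $\lambda$.

The set $V$ depends on $B$, but it belongs to a small family that does not. Let $\mathcal J$ consist of all sets obtainable from $\emptyset$ in at most $r$ steps, each of which adds to the current set $J$ some $y$ with $I(A_{[N]};W_y|W_J)\ge\delta$. Since $A_v$ is part of $A_{[N]}$, we have $J_{j^*}\in\mathcal J$. By \eqref{eq:super}, each step has at most $D/\delta$ choices, however large $K$ is. So $|\mathcal J|\le(1+N/\delta)^r$.

The sub-Gaussian maximal inequality \cite{blm} now gives
\[
\E\Bigl[\max_{J\in\mathcal J}\Xi_J^+\Bigm|q,B'\Bigr]\le\sqrt{\tfrac\nu2\ln(1+|\mathcal J|)}=O(\sqrt\nu\,\ln N).
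\]
By \eqref{eq:mart}, $\chi(h_V)\le\Xi_V^+/(\beta\delta)$. By \eqref{eq:nu} and Jensen's inequality, $\E\sqrt\nu\le\E z/\sqrt k\le R/\sqrt k$. Together with \eqref{eq:phi},
\[
\E\phi=O\Bigl(\frac{\ln N}{\delta N^{9/44}}+\frac1{\delta^2\sqrt N}+\frac1N\Bigr)=O\bigl(N^{-2/11}/\delta\bigr).
\]
This proves claim 3.
\end{proof}

\begin{corollary}\label{cor:add}
If $\eta\le\rho\le1-\eta$, then $\alpha_\ob\le\alpha^*+O(N^{-1/11})$ for all $K$ and $P$.
\end{corollary}

\begin{proof}
Let $\delta=N^{-1/11}$. If $\delta>\delta_0$, the claim follows from $\alpha_\ob\le R$. Otherwise apply Lemma~\ref{lem:extract} to any $T$-private scheme. For each $B$, the kernel has degree at most $T-\delta N/2$. By Proposition~\ref{prop:deg}, $(B,O)$ is independent of $X^{(0)}$, and $\E_s[\phi\mid B,O]$ does not depend on $s$. The latter bounds $\Pb_s\{X\notin V\mid B,O\}$ and has mean $O(\delta)$. Proposition~\ref{prop:repair} with $n=1$ gives a feasible $U$ with $\E\,C_\rho(|U|)\le\E\,C_\rho(|V|)+O(\delta)$.
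\end{proof}

\subsection{From Additive to Relative Error}

Corollary~\ref{cor:add} says nothing when the overhead is very small. To cover that case, we first split off the retrievals that are almost direct downloads. What remains has probability bounded by a multiple of the overhead.

\begin{proof}[Proof of \eqref{eq:ratio}]
For bounded $N$ the claim follows from \eqref{eq:ob} and \eqref{eq:const}, so let $N$ be large. Fix a $T$-private scheme of cost $\alpha$, and recall that $\E\zeta\le\alpha-1$. Put $\epsilon=N^{-1/66}$ and apply Lemma~\ref{lem:expose} with $b=\lceil\epsilon N\rceil$, so that $M\le2/\epsilon$.

Let $m=\lceil\sqrt{2N/\epsilon^5}\,\rceil$ and $p=F_m(\zeta)$. By \eqref{eq:fejer}, $\zeta p\le\epsilon^5$ and $1-p\le8\zeta/\epsilon^5$. Define
\[
w_y=a_y\,p\,(1-\zeta p)\ge0 .
\]
Then $\sum_yw_y\le(1+\zeta)p(1-\zeta p)\le(1+\zeta p)(1-\zeta p)\le1$. Draw a label $Y$ that equals $y\in[K]$ with probability $w_y^2$ and equals $*$ otherwise. These probabilities have degree at most $d=2b+4m=O(\epsilon N)$. For large $N$ we have $d+2b\le T/2$, so $Y$ is independent of $X^{(0)}$. It is therefore enough to construct a feasible $U$ separately under each of the conditions $Y\ne*$ and $Y=*$.

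\emph{The case $Y\ne*$.}
By \eqref{eq:expose}, $\phi_y=(1+\zeta-a_y)^2$ is at least $\ind\{X\ne y\}$, and it has degree at most $2b$. Treating the term $y=X$ separately gives
\[
\sum_yw_y(1+\zeta-a_y)\le p\bigl[M(M+1)\zeta+(1+\zeta)\min\{\zeta,M\}\bigr]\le(M+1)^2\zeta p .
\]
All terms on the left are nonnegative. Squaring yields
\[
\sum_yw_y^2\phi_y\le(M+1)^4\epsilon^5\zeta=O(\epsilon)\,\zeta .
\]
Apply Propositions~\ref{prop:deg} and~\ref{prop:repair} with $V=\{Y\}$. Only the repaired sets incur overhead, so this case contributes $O(\epsilon)(\alpha-1)$ to $\E\,C_\rho(|U|)-1$.

\emph{The case $Y=*$.}
We have $1-w_X\le M\zeta+(1-p)+\zeta p$, and so
\[
\Pb\{Y=*\}\le\E[1-w_X^2]\le2\,\E[1-w_X]=O(\epsilon^{-5})(\alpha-1).
\]
By Proposition~\ref{prop:deg}, the scheme conditioned on $Y=*$ is $(T-d)$-private, for a possibly different transition matrix. Its cost $\alpha'$ satisfies $\Pb\{Y=*\}(\alpha'-1)\le\alpha-1$, because every retrieval downloads at least one message length.

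Let $\rho'=(T-d)/N\ge\eta/2$. Corollary~\ref{cor:add} gives a $U$ that is feasible given $Y=*$ and satisfies
\[
\E\bigl[(C_{\rho'}(|U|)-1)\ind\{Y=*\}\bigr]\le\alpha-1+O(N^{-1/11})\,\Pb\{Y=*\}\le(1+O(\epsilon))(\alpha-1).
\]
For $k\ge2$ we have $C_{\rho'}(k)-1\ge\rho'$. Hence \eqref{eq:lip} gives $C_\rho(k)-1\le(1+O(\epsilon))(C_{\rho'}(k)-1)$ for all $k\ge1$.

Adding the two cases gives $\alpha_\ob-1\le(1+O(\epsilon))(\alpha-1)$.
\end{proof}

\section{General Case: Markov Chain}\label{sec:general}

Over time the sets must be generated causally and be \emph{jointly} independent of the private request, so it is not enough to solve \eqref{eq:lp} at each time. Nevertheless, an entire scheme can be simulated. The Markov property is not needed for this.

\begin{theorem}\label{thm:sim}
Let $\eta\le\rho\le1-\eta$ and $n\ge1$. For every $K$, every joint distribution of the requests and every $T$-private scheme, there is an obfuscation process with
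\[
\E\,C_\rho(|U^{(t)}|)\le\alpha^{(t)}+c_\eta\,nN^{-1/11}\qquad\text{for all }t\in[n].
\]
\end{theorem}

For fixed $\rho$ and $n$, the region of achievable cost vectors $(\alpha^{(1)},\dots,\alpha^{(n)})$ therefore converges to that of concatenated schemes as $N\to\infty$. The limiting region is a polyhedron, because causality, independence and $X^{(t)}\in U^{(t)}$ are linear constraints on the joint distribution of requests and sets.

\begin{proof}
Let $\delta=nN^{-1/11}$. If $\delta>\delta_0$, take $U^{(t)}=[K]$. Otherwise the user generates the queries of the given scheme without sending them, and draws one set $O^{(0)}=B$ as in Lemma~\ref{lem:extract}. At each time $t$, the user applies that lemma to $(X^{(t)},Q^{(t)})$ with this same $B$ and fresh draws. This produces $O^{(t)}$, $V^{(t)}$ and $\phi_t$ causally.

For fixed $B$, the joint kernel of $O^{(1)},\dots,O^{(n)}$ is the product of the $n$ kernels. The servers in $B$ are counted only once, so its degree is at most
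\[
|B|+nN^{10/11}/2\le T-\delta N/2 .
\]
By Proposition~\ref{prop:deg}, $\mathbf O=(O^{(0)},\dots,O^{(n)})$ is independent of $X^{(0)}$, and $\varepsilon_t(\mathbf O)=\E_s[\phi_t\mid\mathbf O]$ does not depend on $s$.

Proposition~\ref{prop:repair} now gives an obfuscation process that differs from $(V^{(t)})_{t\in[n]}$ with probability $O(n^2N^{-2/11}/\delta)=O(\delta)$. Since $C_\rho\le R$, claim 2 of Lemma~\ref{lem:extract} finishes the proof.
\end{proof}

Now let the requests form a Markov chain with transition matrix $P$. The following stopping rule is due to \cite{geno,sst} and is related to the construction of strong stationary times in \cite{ad}. Appendix~\ref{app:stop} gives a short proof.

\begin{proposition}\label{prop:stop}
There is a randomized stopping time $\tau\ge1$ with $\Pb\{\tau\le t\}=\theta(P^t)$ such that setting $U^{(t)}=[K]$ for $t<\tau$ and $U^{(t)}=\{X^{(t)}\}$ for $t\ge\tau$ gives an obfuscation process.
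\end{proposition}

Let $\Gamma=\sum_{t\ge1}(1-\theta(P^t))$, which is finite for every irreducible aperiodic chain. Let $\Omega^*$ and $\Omega_\ob$ be the infima of the total overhead $\sum_{t\ge1}(\alpha^{(t)}-1)$ over all $T$-private schemes and over concatenated schemes, respectively.

\begin{theorem}\label{thm:markov}
Let $2\le T<N$ and let the requests form a Markov chain. Every $T$-private scheme satisfies
\begin{equation}\label{eq:alltimes}
\alpha^{(t)}-1\ge\tfrac1{16}\,\rho\,(1-\theta(P^t))\qquad\text{for all }t\ge1,
\end{equation}
and a single concatenated scheme achieves
\begin{equation}\label{eq:stopcost}
\alpha^{(t)}-1=(C_\rho(K)-1)(1-\theta(P^t))\le\frac{\rho}{1-\rho}(1-\theta(P^t))\qquad\text{for all }t\ge1 .
\end{equation}
If $\eta\le\rho\le1-\eta$, the factor $\frac1{16}$ can be replaced by $(1+c_\eta N^{-1/66})^{-1}$. If in addition $\Gamma<\infty$, then
\begin{equation}\label{eq:total}
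\Omega^*\le\Omega_\ob\le\Omega^*+c_\eta(1+\Gamma)^2N^{-1/33}.
\end{equation}
\end{theorem}

\begin{proof}
The queries at time $t$ form a $T$-private scheme for the two requests $(X^{(0)},X^{(t)})$, whose transition matrix is $P^t$. Both versions of \eqref{eq:alltimes} thus follow from Theorem~\ref{thm:two} and \eqref{eq:ob}. Proposition~\ref{prop:stop} gives \eqref{eq:stopcost}, and hence $\Omega_\ob\le\rho R\Gamma$.

For \eqref{eq:total}, it suffices to consider a scheme of total overhead $\Omega\le R\Gamma$. Apply Theorem~\ref{thm:sim} with $n=\lceil N^{1/33}\rceil$, and denote its error term by $\epsilon=O(N^{-2/33})$. Some $t\in[n]$ has $\alpha^{(t)}-1\le R\Gamma/n$, so
\[
\rho\,\Pb\{|U^{(t)}|\ge2\}\le R\Gamma/n+\epsilon .
\]
Follow this obfuscation process up to time $t$. If $U^{(t)}$ is a singleton, use singletons from then on. Otherwise restart the rule of Proposition~\ref{prop:stop} from $X^{(t)}$ with fresh randomness.

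By causality and the Markov property, in both cases the law of the later sets given $X^{(0)},U^{(1)},\dots,U^{(t)}$ depends only on $U^{(t)}$. The result is therefore an obfuscation process. Its total overhead is at most
\[
\Omega+n\epsilon+R\Gamma\,(R\Gamma/n+\epsilon)=\Omega+O\bigl((1+\Gamma)^2N^{-1/33}\bigr).\qedhere
\]
\end{proof}

\subsubsection*{Example}
Let $K=2$, with switching probabilities $a$ and $b$. Then $1-\theta(P^t)=|1-a-b|^t$ and $C_\rho(2)-1=\rho$. For fixed $\rho$ and $N\to\infty$, the optimal overhead is $(1+o(1))\,\rho\,|1-a-b|^t$, uniformly in $t$.

\begin{remark}\label{rem:repeat}
If later requests of the chain are also private, the user can restart at each of them with fresh randomness, as in the last proof. This meets the requirement of \cite{ye}. Our converses apply to a later interval if its private request has full support and each coalition's queries in that interval are independent of it. The requirement of \cite{ye} asks for this independence only conditionally on earlier queries, and we claim no converse for later intervals under that condition alone.
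\end{remark}

\section{Application to Location Privacy}\label{sec:loc}

Let the requests be the cells visited by a user, and let the servers be providers of local content, any $T$ of which may pool their logs. The starting cell is to be hidden. We evaluate the cost for two mobility models.

\subsubsection*{A trip of bounded length}
Consider $K=km$ cells on a ring, and let the next cell be uniform on $\{s,s+1,\dots,s+m-1\}$. The residue class of $X$ modulo $m$ has $k$ elements and is independent of $s$. Conversely, every value of a feasible $U$ is possible under every $s$, so it meets each of $k$ disjoint windows. Thus $\alpha_\ob=C_\rho(k)$.

By Theorem~\ref{thm:two}, for fixed $\rho$ the optimal cost tends to $1+\rho+\dots+\rho^{k-1}$ as $N\to\infty$. The convergence is uniform in the resolution $m$ of the map.

\subsubsection*{A random walk}
For a random walk on a finite group, such as a toroidal grid, every column of $P^t$ has the same minimum. Hence $1-\theta(P^t)$ is the separation distance
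\[
\mathrm{sep}(t)=1-K\min_{s,x}P^t(s,x).
\]
For $2\le T\le N/2$, Theorem~\ref{thm:markov} gives
\[
\frac{T}{16N}\sum_{t\ge1}\mathrm{sep}(t)\ \le\ \Omega^*\ \le\ \frac{2T}{N}\sum_{t\ge1}\mathrm{sep}(t).
\]
The upper bound is attained by a mechanism that uses PIR up to a random time and queries openly afterwards. No code improves on its overhead by more than a factor $32$ at any time.

\section{Conclusion}\label{sec:conc}

We proved converses for hiding one request in intermittent PIR with colluding servers. When $N\to\infty$ and $T/N$ stays bounded away from $0$ and $1$, obfuscation followed by PIR is asymptotically optimal for two requests, for horizons $o(N^{1/11})$, and for the total overhead of a fixed ergodic chain. For all $2\le T\le N/2$, the Doeblin coefficient determines the overhead at every time up to a constant factor.

The exponents in our error terms are small and were not optimized, so the separation results are asymptotic in nature. We have not determined the sharp constant for $T=o(N)$, whether the dependence on the horizon in Theorem~\ref{thm:sim} can be removed for Markov chains, or the cost of later private requests in the setting of Remark~\ref{rem:repeat}.

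\appendices

\section{Proof of Proposition~\ref{prop:repair}}\label{app:repair}

Write $\mathbf O_t=(O^{(0)},\dots,O^{(t)})$. Let $E_t$ be the event that $X^{(j)}\in V^{(j)}$ for all $j\in[t]$, and define
\[
r_t^s=\Pb_s\{E_t\mid\mathbf O_t\},\qquad\mu_t=\prod_{j=1}^t\min_sr_j^s,\qquad r_0^s=\mu_0=1 .
\]
The user draws an independent $\omega$, uniform on $(0,1)$. When $X^{(0)}=s$, call time $t$ \emph{active} if $E_t$ holds and $\omega\le\mu_t/r_t^s$. On $E_t$ the denominator is almost surely positive, and
\[
\mu_t/r_t^s\le\mu_{t-1}\le\mu_{t-1}/r_{t-1}^s .
\]
So the thresholds are at most $1$, and the active times form an interval $\{0,\dots,t^*\}$. Let $U^{(t)}=V^{(t)}$ at active times and $U^{(t)}=[K]$ afterwards. This rule is causal, and $X^{(t)}\in U^{(t)}$.

Given $\mathbf O_t$ and $X^{(0)}=s$, time $t$ is active with probability $\mu_t$. Hence $\Pb_s\{t^*\ge t,\mathbf O_t=\mathbf o\}$ does not depend on $s$. Subtracting the corresponding probabilities for $t+1$, summed over $O^{(t+1)}$, shows that $\Pb_s\{t^*=t,\mathbf O_t=\mathbf o\}$ does not depend on $s$ either. The sets are a function of $(t^*,\mathbf O_{t^*})$, so they are jointly independent of $X^{(0)}$.

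Finally, since $\mathbf O$ is independent of $X^{(0)}$, we have $1-r_t^s\le\sum_{j\le t}\E[\varepsilon_j(\mathbf O)\mid\mathbf O_t]$ for every $s$. Therefore
\[
\Pb\{t^*<n\}=\E[1-\mu_n]\le\sum_{t=1}^n\E\max_s(1-r_t^s)\le n\sum_{j=1}^n\E\,\varepsilon_j(\mathbf O).
\]

\section{Proof of Proposition~\ref{prop:stop}}\label{app:stop}

Let $m_t(x)=\min_sP^t(s,x)$, viewed as a row vector. Then $m_0=0$. Since every row of $P^{t-1}$ dominates $m_{t-1}$, we have $m_t\ge m_{t-1}P$. If the user has not stopped before time $t$, and $X^{(0)}=s$ and $X^{(t)}=x$, stop with probability
\[
\frac{m_t(x)-(m_{t-1}P)(x)}{P^t(s,x)-(m_{t-1}P)(x)} .
\]
Suppose inductively that $\Pb_s\{\tau\le t-1,X^{(t-1)}=x\}=m_{t-1}(x)$ for all $x$. By the Markov property, the denominator above equals $\Pb_s\{\tau\ge t,X^{(t)}=x\}$. Hence $\Pb_s\{\tau=t,X^{(t)}=x\}$ equals the numerator, and $\Pb_s\{\tau\le t,X^{(t)}=x\}=m_t(x)$.

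Summing over $x$ gives $\Pb_s\{\tau\le t\}=\theta(P^t)$. The numerator does not depend on $s$, and after $\tau$ the requests evolve by $P$ from $X^{(\tau)}$. The law of the sequence of sets therefore does not depend on $s$.

\end{document}
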